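# Sharp Order of Smoothness with Respect to Switching Times in Nonlinear Switched Systems with Multiple Time-delays

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a nonlinear switched system with a fixed mode sequence, distinct switching times, positive constant delays and no state jumps. Its state and cost are known to have first derivatives with respect to the switching times. We determine how many further derivatives are guaranteed. The answer is given by the least total number $d$ of delay shifts that produces a coincidence between the initial, switching and terminal times. For $C^r$ data, the cost is locally $C^r$ if $d\ge r$, and $C^d$ with Lipschitz $d$th derivative if $d<r$. In the second case, we compute the leading singular term from the costate and obtain a necessary and sufficient condition for the next derivative to exist. At every schedule with finite $d$, this condition fails for some polynomial system. The delays and the terminal time may also be decision variables. When they are fixed, we derive no-gap second-order optimality conditions for $C^2$ data and polyhedral constraints. For $C^3$ data, we give a Newton-type method that converges locally at a quadratic rate under quadratic growth, even where the cost has no Hessian.

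## 1 Introduction

A *switched system* runs through several subsystems, or modes, in succession. Once the order of the modes is chosen, its optimal control is a finite-dimensional problem in the switching times and the system parameters. Which optimality conditions and algorithms apply depends on the smoothness of the cost in these variables. Without delays, the terminal state is a composition of flows, so the cost is as smooth as the data. Hessian formulae and second-order methods for that case are given in [2,3].

For switched systems with delays, first-order conditions and algorithms appear in [4,5]. Our starting point is the paper of Liu, Loxton and Teo [1], which allows several delays and system parameters. It proves that the state has a partial derivative with respect to each switching time, except at that time itself, and it expresses the gradient of the cost through one costate system. Later work treats state-dependent switching conditions [6], and switched semilinear evolutions with resets, for which the cost is continuously differentiable [7]. These results are also of first order.

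Second derivatives have been studied for delay equations without switching. Hartung [8] considers state-dependent delays. Kunisch and Tröltzsch [9], whose work is the closest to ours at second order, differentiate twice with respect to a delay in a linear term. They compute the jump of the second derivative of the state at the time equal to the delay. It is classical that a discontinuity in a derivative of the solution is propagated and smoothed by the delays [10,11], and it is known that such discontinuities can reach an objective function [12]. Coincidences of events also produce piecewise smooth return maps in delayed relay systems [13]. To our knowledge, this literature leaves three questions open for switched delay systems: (i) how many derivatives the cost has at a given schedule; (ii) what obstructs the next derivative; and (iii) what replaces the Hessian when it does not exist.

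This paper answers these questions for positive constant delays, distinct switching times and continuous states. To describe the answer, let $0=\tau_0<\dots<\tau_p=T$, and fix $T$ and the delay vector $\alpha$. Let $d$ be the least value of $|\nu|+|\nu'|$ over all relations
$$
\tau_k+\nu\cdot\alpha=\tau_l+\nu'\cdot\alpha\le T,\qquad k\ne l,\quad \{k,l\}\neq\{0,p\},
$$
where $\nu,\nu'$ are vectors of nonnegative integers and $|\nu|=\sum_j\nu_j$. For smooth data and finite $d$, the cost is of class $C^{d,1}$, meaning that its $d$th derivative is Lipschitz. Up to higher-order terms, it is a smooth function plus an explicit sum of truncated powers of degree $d+1$ (Theorems 1 and 2). At every such schedule, some system has no derivative of order $d+1$. In particular, differences of delays cause singularities, as well as sums.

The proof follows each propagated discontinuity separately and adds the resulting corrections. The error of this superposition has a leading term that comes from pairs of discontinuities, and the costate measures its effect on the cost. We then derive second-order formulae, optimality conditions and a Newton-type method for the problem in [1], and finish with three examples.

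## 2 Problem Formulation

Let $\theta\in\mathbb R^N$ be the *decision vector*. The *switching times* $\tau_1,\dots,\tau_{p-1}$, the *terminal time* $T=\tau_p$ and the *delays* $\alpha_1,\dots,\alpha_m$ are given affine functions of $\theta$. Each of them can therefore be fixed, free, or tied to the others. Put $\tau_0=\alpha_0=0$, and consider
$$
\dot x(t)=f^i(t,z(t),\theta),\quad t\in(\tau_{i-1},\tau_i],\quad i=1,\dots,p, \tag{1a}
$$
$$
x(t)=\phi(t,\theta),\quad t\le0. \tag{1b}
$$
Here $x(t)\in\mathbb R^n$, and $z(t)$ has the blocks $z_j(t)=x(t-\alpha_j)$, $j=0,\dots,m$. The cost is
$$
J(\theta):=\Phi(x(T|\theta),\theta).
$$
The following assumption is in force throughout.

**Assumption 1** *The functions $f^i$, $\phi$ and $\Phi$ are everywhere defined and of class $C^r$, where $1\le r\le\infty$.*

We call $\theta$ *admissible* if $0<\tau_1<\dots<\tau_p$, the delays $\alpha_1,\dots,\alpha_m$ are positive, and the solution of (1) exists on $[0,T]$. Section 3 treats this general setting. Section 4 treats the following special case, which includes the problem in [1].

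**Problem (P).** Let $T$ and the delays be fixed, let $\theta=(\tau_1,\dots,\tau_{p-1},\zeta)$, and let $f^i,\phi,\Phi$ depend on $\theta$ only through $\zeta$. Minimize $J$ over a closed convex polyhedron $\Omega$ of admissible vectors.

A *front* is an affine function of $\theta$ of the form
$$
b=\tau_k+\nu\cdot\alpha,\qquad 0\le k\le p-1,\quad \nu\in\mathbb N_0^m.
$$
Two fronts are the same when they are equal as functions. The *depth* $a(b)$ is the least $|\nu|$ among the representations of $b$. Thus the fronts of depth zero are $\tau_0,\dots,\tau_{p-1}$.

There are two kinds of *resonance* at $\theta$:

- An *interior resonance* is a pair $\{b,b'\}$ of distinct fronts with $b(\theta)=b'(\theta)<T(\theta)$. Its *order* is $a(b)+a(b')$.
- A *terminal resonance* is a front $b$, different from the function $T$, with $b(\theta)=T(\theta)$. Its order is $a(b)$.

Let $d(\theta)$ be the least order of a resonance at $\theta$, with $d(\theta)=\infty$ if there is none. This number does not depend on $f^i$, $\phi$ or $\Phi$. Since the switching times are distinct, $d(\theta)\ge1$.

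## 3 Higher-Order Variations

Fix an admissible $\theta^*$. A star denotes evaluation at $\theta^*$. We write $d=d(\theta^*)$, $h=\theta-\theta^*$ and $s_+=\max\{s,0\}$. The symbol $\chi(\cdot)$ equals one if its argument is true and zero otherwise.

### 3.1 Preliminaries

Multiply each $f^i$ by a smooth, compactly supported function equal to one near $\{(t,z^*(t),\theta^*):0\le t\le T^*\}$, and continue the last mode beyond $T$. Lemma 1 below shows that the solution of the modified system depends continuously on $\theta$. The modification therefore leaves $J$ unchanged near $\theta^*$, and we may assume that the $f^i$ are bounded and globally Lipschitz.

For $t\in(\tau_{i-1}^*,\tau_i^*]$, put $i(t)=i$. We abbreviate the argument $(t,z^*(t),\theta^*)$ by $[t]$, and set $A_j(t)=f^{i(t)}_{z_j}[t]$. The *costate* of [1] is defined by
$$
-\dot\lambda(t)=\sum_{j=0}^mA_j(t+\alpha_j^*)^\top\lambda(t+\alpha^*_j),\qquad \lambda(T^*)=\Phi_x(x^*(T^*),\theta^*)^\top, \tag{2}
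$$
with $\lambda(t)=0$ for $t>T^*$. Let $y$ be continuous on $(-\infty,T^*]$ and absolutely continuous on $[0,T^*]$. Integration by parts gives
$$
\lambda(T^*)^\top y(T^*)=\Pi(y)+\int_0^{T^*}\lambda(t)^\top\Big(\dot y(t)-\sum_{j=0}^mA_j(t)y(t-\alpha_j^*)\Big)dt, \tag{3}
$$
where
$$
\Pi(y):=\lambda(0)^\top y(0)+\sum_{j=1}^m\int_0^{\min\{\alpha_j^*,T^*\}}\lambda(t)^\top A_j(t)y(t-\alpha_j^*)\,dt
$$
involves only the values of $y$ on $(-\infty,0]$.

Let $\mathcal F$ be the finite set of fronts with $b^*\le T^*$, and let $\mathcal F_c=\{b\in\mathcal F:b^*=c\}$. If $b,b'\in\mathcal F_{T^*}$ are distinct, then both have positive depth and at least one is a terminal resonance. Hence
$$
a(b)+a(b')>d\quad\text{for distinct } b,b'\in\mathcal F_{T^*}. \tag{4}
$$

Choose an open ball $U$ centred at $\theta^*$ on which the delays stay positive, the fronts outside $\mathcal F$ exceed $T$, and members of $\mathcal F\cup\{T\}$ with different values at $\theta^*$ keep their order. Consider the hyperplanes $\{b=b'\}$, where $b,b'\in\mathcal F\cup\{T\}$ are distinct and agree at $\theta^*$. They divide $U$ into finitely many open convex sets, called *chambers*. Closures of chambers are taken in $U$, and each contains $\theta^*$.

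**Lemma 1** *On the closure of each chamber $\mathcal C$, the cost agrees with a function $J_{\mathcal C}\in C^r(\mathbb R^N)$. The state is locally Lipschitz in $(t,\theta)$ for $\theta\in U$ and $t\le T$. Moreover, $d(\theta)\ge d$ on $U$.*

*Proof* We use the method of steps. Let $0=b_0<\dots<b_M=T$ be the members of $\mathcal F\cup\{T\}$ that do not exceed $T$ on $\mathcal C$, and put $b_{-1}=-\infty$. Fix $0\le s<M$ and $j\ge1$. The interval $(b_s-\alpha_j,b_{s+1}-\alpha_j)$ contains no $b_q$, because the front $b_q+\alpha_j$ would then lie strictly between $b_s$ and $b_{s+1}$. This interval is therefore contained in $(b_q,b_{q+1})$ for some $q=q(s,j)<s$. Both $q(s,j)$ and the mode $i_s$ active on $(b_s,b_{s+1})$ are constant on $\mathcal C$.

Put $X_{-1}=\phi$ and $q(s,0)=s$. Define $X_0,\dots,X_{M-1}$ successively by the ordinary differential equations
$$
\partial_tX_s=f^{i_s}\big(t,(X_{q(s,j)}(t-\alpha_j,\theta))_{j=0}^m,\theta\big),\qquad X_s(b_s,\theta)=X_{s-1}(b_s,\theta).
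$$
Their solutions exist for all $(t,\theta)$ and are $C^r$. For $\theta\in\overline{\mathcal C}$, the inclusions above persist for closed intervals, so $x=X_s$ on $[b_s,b_{s+1}]$. Take $J_{\mathcal C}=\Phi(X_{M-1}(T,\theta),\theta)$. The Lipschitz property follows because $x$ agrees with a $C^1$ function on each of finitely many relatively closed convex sets covering its convex domain.

Finally, two members of $\mathcal F\cup\{T\}$ that agree at a point of $U$ also agree at $\theta^*$. Together with (4), this gives $d(\theta)\ge d$. ∎

We next attach an *amplitude* $v_b\in\mathbb R^n$ to each $b\in\mathcal F_c$, by induction on the depth. If $b=\tau_k$, let
$$
v_b:=f^{k+1}[c]-f^k[c],\qquad\text{where } f^0[0]:=\phi_t(0,\theta^*).
$$
If $a(b)\ge1$, let $V_b\in\mathbb R^{n(m+1)}$ have $j$th block $v_{b-\alpha_j}$ whenever $b-\alpha_j$ is a front of depth $a(b)-1$. Its other blocks are zero. Then put
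$$
v_b:=f_z^{i(c)}[c]\,V_b.
$$

Suppose that $r\ge2$ and $d<\infty$, and let $\mathcal R$ be the set of resonances of order $d$ at $\theta^*$. Label each interior resonance $\rho=\{b,b'\}\subset\mathcal F_c$ in $\mathcal R$ so that $a(b)\ge a(b')$. Define
$$
B_\rho:=\begin{cases}\big(f_z^{i(c)+1}[c]-f_z^{i(c)}[c]\big)V_b,& a(b')=0,\\[2pt] f_{zz}^{i(c)}[c](V_b,V_{b'}),&a(b')\ge1,\end{cases}
$$
and
$$
\ell_\rho:=b'-b,\qquad \kappa_\rho:=(-1)^{a(b')+1}\lambda(c)^\top B_\rho. \tag{5}
$$
For a terminal resonance $\rho=b$ in $\mathcal R$, define
$$
\ell_\rho:=T-b,\qquad\kappa_\rho:=\lambda(T^*)^\top v_b. \tag{6}
$$
Each $\ell_\rho$ is a nonzero linear function of $h$. However large $d$ is, these coefficients involve at most second derivatives of the data.

### 3.2 Branches and Their Interaction

Call $T^*$ and the numbers $b^*$, $b\in\mathcal F$, the *nodes*. Choose $0<\delta<\min_{j\ge1}\alpha_j^*$ such that $b^*>T^*+\delta$ for all fronts outside $\mathcal F$. The nodes divide $(-\infty,T^*+\delta)$ into open intervals. As in Lemma 1, the shift of any of these intervals by $-\alpha_j^*$ contains no node.

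We shall assign a *branch* $Y(t,\theta)$ to each interval and a *correction* $W_b(t,\theta)$ to each $b\in\mathcal F$. For any real $c\le T^*$, let $Y_c^-$ and $Y_c^+$ denote the branches immediately to the left and right of $c$. They coincide if $c$ is not a node. Write
$$
Z_c^\pm:=\big(Y^\pm_{c-\alpha_j^*}(t-\alpha_j,\theta)\big)_{j=0}^m,\qquad \mathbf W_b:=\big(W_{b-\alpha_j}(t-\alpha_j,\theta)\big)_{j=0}^m,
$$
where $W_{b-\alpha_j}=0$ if $b-\alpha_j$ is not a front.

At the first node, put $Y_0^-=\phi$. Let $Y_0^+$ solve $\partial_tY_0^+=f^1(t,Z_0^+,\theta)$ with $Y_0^+(0,\theta)=\phi(0,\theta)$, and set $W_{\tau_0}=Y_0^+-\phi$.

Now let $c>0$ be a node. For $S\subset\mathcal F_c$, put $f^S=f^{i(c)+1}$ if $S$ contains a front of depth zero, and $f^S=f^{i(c)}$ otherwise. Define $W_b$, for $b\in\mathcal F_c$, and then $Y_c^+$ by
$$
\partial_tW_b=f^{\{b\}}(t,Z_c^-+\mathbf W_b,\theta)-f^{\emptyset}(t,Z_c^-,\theta),\qquad W_b(b(\theta),\theta)=0, \tag{7}
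$$
$$
\partial_tY_c^+=f^{\mathcal F_c}(t,Z_c^+,\theta),\qquad Y_c^+(c,\theta)=Y_c^-(c,\theta)+\sum_{b\in\mathcal F_c}W_b(c,\theta). \tag{8}
$$
Thus $W_b$ is the effect of crossing the front $b$ alone.

All delayed blocks in (7) and (8) have been constructed at earlier nodes. These are therefore ordinary differential equations, with $C^r$ solutions on $\mathbb R\times\mathbb R^N$. The shift property of the intervals gives $\partial_tY_c^-=f^\emptyset(t,Z_c^-,\theta)$. At $\theta=\theta^*$, the branches join continuously and form $x^*$. In particular, $Z_c^-(c,\theta^*)=z^*(c)$.

In the next two lemmas, all estimates refer to $\epsilon:=|t-c|+|h|\to0$.

**Lemma 2** *Let $b\in\mathcal F_c$ have depth $a$. Then $\mathbf W_b=O(\epsilon)$ and*
$$
W_b=\frac{(t-b)^{a+1}}{(a+1)!}\big(v_b+o(1)\big). \tag{9}
$$
*If $a\ge1$, then also*
$$
\mathbf W_b=\frac{(t-b)^a}{a!}\big(V_b+o(1)\big). \tag{10}
$$

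*Proof* The function $\mathbf W_b$ is $C^1$ and vanishes for $t=b(\theta)$, so it is $O(\epsilon)$. If $a=0$, then $\partial_tW_b(c,\theta^*)=v_b$, which gives (9).

Let $a\ge1$, and assume (9) at the earlier nodes. Any front $b-\alpha_j$ has depth at least $a-1$. Hence (10) holds for the blocks with $j\ge1$. Equation (7) now gives $|\partial_tW_b|\le C(|W_b|+|t-b|^a)$. By Gronwall's inequality, $W_b=O(|t-b|^{a+1})$, which proves (10) for the block $j=0$. Finally, $\partial_tW_b=(f_z^{i(c)}[c]+o(1))\mathbf W_b$. Integration from $b$ to $t$ yields (9). ∎

For a node $c>0$ and $S\subset\mathcal F_c$, define the defect of superposition
$$
D_S:=f^S\Big(t,Z_c^-+\sum_{b\in S}\mathbf W_b,\theta\Big)-f^\emptyset(t,Z_c^-,\theta)-\sum_{b\in S}\partial_tW_b.
$$
For every $c\le T^*$, put
$$
E_c:=Y_c^+-Y_c^--\sum_{b\in\mathcal F_c}W_b.
$$
Then $E_c(c,\theta)=0$, and $E_c$ vanishes identically unless $c$ is a positive node. For an interior resonance $\rho=\{b,b'\}$, put
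$$
P_\rho(t):=\frac{(t-b)^{a(b)}(t-b')^{a(b')}}{a(b)!\,a(b')!}.
$$

**Lemma 3** *Let $r\ge2$ and $d<\infty$, and let $c>0$ be a node. Then*
$$
D_S=\sum_{\rho\subset S}B_\rho P_\rho(t)+o(\epsilon^d), \tag{11}
$$
*where the sum runs over interior resonances in $\mathcal R$ and is empty for $c=T^*$. Furthermore,*
$$
E_c=O(\epsilon^{d+1}),\qquad\partial_tE_c=D_{\mathcal F_c}+O(\epsilon^{d+1}). \tag{12}
$$

*Proof* Write $i=i(c)$. For $s\in[0,1]^{\mathcal F_c}$, define
$$
G(s):=\big(f^i+s_0(f^{i+1}-f^i)\big)\Big(t,Z_c^-+\sum_{b\in\mathcal F_c}s_b\mathbf W_b,\theta\Big).
$$
Here $s_0$ is the coordinate of the front of depth zero in $\mathcal F_c$. If there is no such front, the term containing $s_0$ is omitted. With $1_S$ denoting the indicator vector of $S$, equation (7) gives
$$
D_S=G(1_S)-G(0)-\sum_{b\in S}\big(G(1_{\{b\}})-G(0)\big).
$$
Adding the elements of $S$ one at a time expresses this as a sum of mixed second differences, one for each pair $\{b,b'\}\subset S$. Each difference is the average of $\partial^2G/\partial s_b\partial s_{b'}$ over a two-dimensional face of the cube.

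Let $a=a(b)\ge a'=a(b')$. If $a'=0$, then $a\ge1$, and the mixed derivative is
$$
(f_z^{i+1}-f_z^i)\mathbf W_b+O(|\mathbf W_b||\mathbf W_{b'}|).
$$
If $a'\ge1$, it is
$$
\big(f^i_{zz}+s_0(f_{zz}^{i+1}-f_{zz}^i)\big)(\mathbf W_b,\mathbf W_{b'}).
$$
In both cases it is $O(\epsilon^{a+a'})$, by Lemma 2. Pairs with $a+a'>d$ therefore contribute $o(\epsilon^d)$. By (4), these include all pairs at $T^*$.

The remaining pairs are interior resonances of order $d$. If such a pair has $a'\ge1$, then $\mathcal F_c$ contains no front of depth zero, since that front would form a resonance of order $a<d$ with $b$. The derivatives of the modes are evaluated at points tending to $[c]$, uniformly in $s$. Hence (10) shows in both cases that the mixed derivative is $B_\rho P_\rho+o(\epsilon^d)$. This proves (11).

For (12), use induction on the nodes. Adding $\alpha_j$ maps $\mathcal F_{c-\alpha_j^*}$ injectively into $\mathcal F_c$. Consequently, the $j$th block of $Z_c^+-Z_c^--\sum_{b\in\mathcal F_c}\mathbf W_b$ is $E_{c-\alpha_j^*}(t-\alpha_j,\theta)$. For $j\ge1$, this is $O(\epsilon^{d+1})$ by induction. It follows from (8) that
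$$
\partial_tE_c=D_{\mathcal F_c}+O(|E_c|+\epsilon^{d+1}).
$$
Since $D_{\mathcal F_c}=O(\epsilon^d)$ and $E_c(c,\theta)=0$, Gronwall's inequality gives both parts of (12). ∎

### 3.3 Expansion at a Resonance

We can now separate the leading singular term from the cost.

**Theorem 1** *Let $\theta^*$ be admissible, with $d=d(\theta^*)<\infty$. If $r\ge2$, there is a $C^r$ function $J_0$ such that*
$$
J(\theta)=J_0(\theta)+\frac1{(d+1)!}\sum_{\rho\in\mathcal R}\kappa_\rho\,\big(\ell_\rho(\theta)\big)_+^{d+1}+o(|\theta-\theta^*|^{d+1}), \tag{13}
$$
*where $\ell_\rho$ and $\kappa_\rho$ are given by (5) and (6). If $r=1$, there is a $C^1$ function $J_0$ such that $J(\theta)=J_0(\theta)+O(|\theta-\theta^*|^2)$.*

*Proof* Suppose first that $r\ge2$. Let $L>0$ be a common Lipschitz constant for $T$, the delays and the members of $\mathcal F$. Take $h$ small.

*An approximate solution.* Within distance $3L|h|$ of a node $c$, set
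$$
\hat x(t):=Y_c^-+\sum_{b\in\mathcal F_c}\chi(t>b)W_b+\chi(t>c)E_c. \tag{14}
$$
Elsewhere on $(-\infty,T^*+\delta)$, let $\hat x$ equal the branch of the interval containing $t$.

Formula (14) reduces to $Y_c^-$ for $t<c-L|h|$ and to $Y_c^+$ for $t>c+L|h|$. Each term vanishes where its indicator jumps. Hence $\hat x$ is continuous and piecewise $C^1$, and it equals $\phi$ for $t\le0$. Formula (14) also holds, trivially, near any fixed $c<T^*$ that is not a node.

*The residual.* Let $\hat z(t)=(\hat x(t-\alpha_j))_{j=0}^m$. For $t>0$, put
$$
R(t):=f^i(t,\hat z(t),\theta)-\dot{\hat x}(t),
$$
where $i$ is the mode active at time $t$ for the decision vector $\theta$.

Suppose that $t$ is farther than $2L|h|$ from every node. Then so is each $t-\alpha_j^*$. The point $t-\alpha_j$ lies in the same interval as $t-\alpha_j^*$, farther than $L|h|$ from the nodes. The branch equation therefore gives $R(t)=0$. We also have $R=0$ near $t=0$, by the definition of $Y_0^+$.

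It remains to consider the *layers* $|t-c|\le2L|h|$ around the positive nodes. Put $S(t)=\{b\in\mathcal F_c:t>b\}$. The active vector field is $f^{S(t)}$. Applying (14) at each $c-\alpha_j^*$ and using (12), we find
$$
\hat z(t)=Z_c^-+\sum_{b\in S(t)}\mathbf W_b+O(|h|^{d+1}).
$$
Differentiating (14) and using Lemma 3 now gives, uniformly almost everywhere in the layer,
$$
\begin{aligned}
R(t)&=D_{S(t)}-\chi(t>c)D_{\mathcal F_c}+O(|h|^{d+1})\\
&=\sum_{\rho=\{b,b'\}\subset\mathcal F_c}\big(\chi(t>\max\{b,b'\})-\chi(t>c)\big)B_\rho P_\rho(t)+o(|h|^d).
\end{aligned} \tag{15}
$$
The sum again runs over interior resonances in $\mathcal R$. By the beta integral, the coefficient of $B_\rho$ integrates over the layer to
$$
-\int_c^{\max\{b,b'\}}P_\rho\,dt=-\int_c^bP_\rho\,dt+\frac{(-1)^{a(b')+1}}{(d+1)!}(b'-b)_+^{d+1}. \tag{16}
$$
The first term on the right is a polynomial in $h$.

*The error.* Let $e=x(\cdot|\theta)-\hat x$, which vanishes for $t\le0$. By (15), $\|R\|_{L^1}=O(|h|^{d+1})$. Gronwall's inequality on $(0,T^*+\delta)$ yields
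$$
\|e\|_\infty+\|\dot e\|_{L^1}=O(|h|^{d+1}).
$$
Both $z$ and $\hat z$ converge uniformly to $z^*$ on $[0,T^*]$. The active modes for $\theta$ and $\theta^*$ differ only on a set of measure $O(|h|)$. In addition,
$$
\|e(\cdot-\alpha_j)-e(\cdot-\alpha_j^*)\|_{L^1(0,T^*)}\le L|h|\,\|\dot e\|_{L^1}.
$$
Applying the mean value formula to $\dot e=f^i(t,z,\theta)-f^i(t,\hat z,\theta)+R$, we obtain
$$
\Big\|\dot e-\sum_{j=0}^mA_j\,e(\cdot-\alpha_j^*)-R\Big\|_{L^1(0,T^*)}=o(|h|^{d+1}).
$$
Now use (3), (15), (16) and the continuity of $\lambda$ on $[0,T^*]$. For some polynomial $\pi$,
$$
\lambda(T^*)^\top e(T^*)=\pi(h)+\sum_{\rho\in\mathcal R\text{ interior}}\frac{\kappa_\rho(\ell_\rho)_+^{d+1}}{(d+1)!}+o(|h|^{d+1}). \tag{17}
$$

*The terminal layer.* At $c=T^*$, both $R$ and $\partial_tE_c$ are $o(|h|^d)$. Therefore $e(T)-e(T^*)$ and $E_{T^*}(T,\theta)$ are $o(|h|^{d+1})$. A front equal to the function $T$ contributes nothing to $\hat x(T)$, and every other front in $\mathcal F_{T^*}$ has depth at least $d$. By (9) and (14),
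$$
x(T|\theta)=Y_{T^*}^-(T,\theta)+\sum_{b\in\mathcal R\text{ terminal}}\frac{(T-b)_+^{d+1}}{(d+1)!}v_b+e(T^*)+o(|h|^{d+1}).
$$
Expand $\Phi$ to first order about $(Y^-_{T^*}(T,\theta),\theta)$, where its $x$-derivative tends to $\lambda(T^*)^\top$. With (17), this proves (13) for
$$
J_0(\theta)=\Phi(Y_{T^*}^-(T,\theta),\theta)+\pi(h).
$$

*The case $r=1$.* Since $\mathbf W_b=O(\epsilon)$, the function $G$ in Lemma 3 differs by $O(\epsilon)$ from an affine function of $s$. Thus $D_S=O(\epsilon)$, and the proof of (12) applies with $d$ replaced by $1$. The first line of (15), with the same replacement, gives $R=O(|h|)$ in the layers. Hence $e=O(|h|^2)$. Fronts in $\mathcal F_{T^*}$ have positive depth, so $x(T|\theta)=Y^-_{T^*}(T,\theta)+O(|h|^2)$, as required. ∎

### 3.4 The Order of Smoothness

Lemma 1 turns these pointwise expansions into our main result.

**Theorem 2** *Let $\theta^*$ be admissible and let $d=d(\theta^*)$.*

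*(i) If $d\ge r$, then $J$ is $C^r$ near $\theta^*$.*

*(ii) If $d<r$, then $J$ is $C^{d,1}$ near $\theta^*$. It is $d+1$ times differentiable at $\theta^*$ if and only if*
$$
\Psi:=\sum_{\rho\in\mathcal R}\kappa_\rho\,\ell_\rho^{\,d}\,|\ell_\rho|\equiv0. \tag{18}
$$

*(iii) If $d<\infty$, there is a system with the same functions $\tau_k,\alpha_j$ whose cost is not $d+1$ times differentiable at $\theta^*$. It has $n=d+1$, zero history, linear $\Phi$, and autonomous polynomial modes of degree at most two.*

*Proof* If $d=\infty$, there is only one chamber, and Lemma 1 gives (i). Let $d<\infty$ and $q=\min\{d,r\}$.

Every $\theta\in U$ has $d(\theta)\ge d$. Apply Theorem 1 at $\theta$, or Lemma 1 if $d(\theta)=\infty$. It follows that $J(\theta+h)$ equals a polynomial of degree at most $q$ in $h$, up to $o(|h|^q)$. If $\theta\in\overline{\mathcal C}$, the directions pointing from $\theta$ into $\mathcal C$ form a nonempty open cone. This polynomial must therefore be the Taylor polynomial of $J_{\mathcal C}$ at $\theta$.

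Thus the derivatives of the functions $J_{\mathcal C}$, up to order $q$, agree wherever the closed chambers meet. They define continuous functions on $U$. Every segment in $U$ is a finite union of segments in closed chambers, so the fundamental theorem of calculus identifies these functions as the derivatives of $J$. Hence $J\in C^q(U)$. If $d<r$, the pieces of $D^dJ$ are $C^1$, so $D^dJ$ is locally Lipschitz.

To prove the criterion in (ii), use $s_+^{d+1}=\frac12s^{d+1}+\frac12s^d|s|$. By (13), $J$ is the sum of a $C^{d+1}$ function, the function $\Psi/(2(d+1)!)$, and a term $o(|h|^{d+1})$. If $\Psi\equiv0$, all the $J_{\mathcal C}$ have the same derivative of order $d+1$ at $\theta^*$. Then $D^dJ$ is differentiable there.

Conversely, suppose that $J$ is $d+1$ times differentiable at $\theta^*$. Then $\Psi$ has a Taylor polynomial of that order. Being positively homogeneous of degree $d+1$ in $h$, it is a homogeneous polynomial of that degree. But its definition gives $\Psi(\theta^*-h)=(-1)^d\Psi(\theta^*+h)$. Hence $\Psi\equiv0$.

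For (iii), write a front of depth $a$ as $b=\tau_k+\alpha_{j_1}+\dots+\alpha_{j_a}$. Let $u_0$ equal $0$ in the modes $i\le k$ and $1$ in the others. Introduce states with zero history by
$$
\dot\xi_s=u_{s-1},\qquad u_s(t):=\xi_s(t-\alpha_{j_s}),\qquad s=1,\dots,a.
$$
Then $u_a(t)=\chi(t>b)(t-b)^a/a!$.

If $b$ is a terminal resonance of order $d$, add a state with $\dot\xi=u_d$ and take $J=\xi(T)$. This gives $J=(T-b)_+^{d+1}/(d+1)!$. If $\rho=\{b,b'\}$ is an interior resonance of order $d$, build one chain for each front and let $\dot\xi$ be the product of their outputs. Then $J=\xi(T)=\int_{\max\{b,b'\}}^TP_\rho\,dt$. By (16), this is a polynomial plus a nonzero multiple of $(b'-b)_+^{d+1}$. In neither case is $J$ differentiable $d+1$ times at $\theta^*$. ∎

Theorem 2 also describes the state at a time $t$ inside the $i$th mode. Keep the first $i$ modes, append $t$ to the decision vector as the terminal time, and let $\Phi$ be a component of $x$. The theorem then gives the joint smoothness of $x(t|\theta)$ in $(t,\theta)$.

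For $r=1$, this contains the existence of the state variation in [1, Theorem 4]. For one mode and one variable delay, (6) gives the term $\frac12A_1(\alpha_1^*)v_{\tau_0}(t-\alpha_1)_+^2$ at $t=\alpha_1$. This agrees with the jump found in [9, (5.7)], where the history and forcing need only have Sobolev regularity.

We also obtain higher derivatives for transversal state-dependent switching, a setting studied at first order in [6].

**Corollary 1** *In the setting of Problem (P), let $\tau_k(\zeta)$, $1\le k\le p-1$, be the first time after $\tau_{k-1}(\zeta)$ at which $\gamma_k(x(t),\zeta)=0$, where $\gamma_k$ is a scalar $C^r$ function. Suppose that $\theta^*=(\tau(\zeta^*),\zeta^*)$ is admissible. Suppose also that, for each $k$,*
$$
\gamma_k(x^*(t),\zeta^*)\ne0\ \text{ on }[\tau_{k-1}^*,\tau_k^*),\qquad \partial_x\gamma_k(x^*(\tau_k^*),\zeta^*)f^k[\tau_k^*]\ne0.
$$
*Let $d=d(\theta^*)$, computed with the switching times free. Then $\tau(\zeta)$ and $J(\tau(\zeta),\zeta)$ are $C^r$ near $\zeta^*$ if $d\ge r$, and $C^{d,1}$ if $d<r$.*

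*Proof* The function $\gamma_k(x(\tau_k),\zeta)$ is a terminal cost for the first $k$ modes, with decision vector $(\tau_1,\dots,\tau_k,\zeta)$. Each resonance of this shorter system gives a resonance of the same order in the full system. By Theorem 2, the function has the stated smoothness. Its derivative in $\tau_k$ is nonzero. Apply the implicit function theorem successively for $k=1,\dots,p-1$. Local uniqueness, continuity of the state and the first hypothesis show that each zero obtained is the first one. Composition with $J$ completes the proof. ∎

## 4 Second-Order Formulae

We now consider Problem (P) with $r\ge2$. By Theorem 2, the gradient is locally Lipschitz, and the Hessian can fail to exist only when two of the times $\tau_0,\dots,\tau_p$ differ by a single delay. We derive a second-order expansion that covers these points as well.

Let the base point be any admissible $\theta$, and omit the stars. Write $h=(\sigma_1,\dots,\sigma_{p-1},\omega)$, with $\sigma_0=\sigma_p=0$. Put $w=(z,\zeta)$ and $v_k=v_{\tau_k}$. Let $g^k=f^{k+1}-f^k$ for $1\le k<p$, and let $g^p=-f^p$.

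The state variation $y$ of [1] in the direction $h$ solves
$$
\dot y(t)=f_w^{i(t)}[t]\eta(t),\qquad y(\tau_k^+)=y(\tau_k^-)-\sigma_kv_k,\qquad y=\phi_\zeta\omega\ \text{ for }t\le0, \tag{19}
$$
where $\eta(t)=(y(t-\alpha_0),\dots,y(t-\alpha_m),\omega)$. Define the quadratic form
$$
\begin{aligned}
Q^0_\theta(h):={}&D^2\Phi\big((y(T),\omega),(y(T),\omega)\big)+\Pi\big(\phi_{\zeta\zeta}(\omega,\omega)\big)+\int_0^T\lambda^\top f^{i(t)}_{ww}[t](\eta,\eta)\,dt\\
&-2\sum_{k=1}^{p-1}\sigma_k\lambda(\tau_k)^\top g_w^k[\tau_k]\eta(\tau_k^-)-\sum_{k=1}^{p-1}\mu_k\sigma_k^2,
\end{aligned}
$$
where $D^2\Phi$ is evaluated at $(x(T),\zeta)$ and
$$
\mu_k:=\dot\lambda(\tau_k^+)^\top v_k+\lambda(\tau_k)^\top\big(g_t^k[\tau_k]+g_z^k[\tau_k]\dot z(\tau_k^-)\big).
$$
In this section, $\rho$ denotes a triple $(k,l,j)$ with $0\le k<l\le p$ and $1\le j\le m$. Set
$$
\ell_\rho:=\tau_l-\tau_k-\alpha_j,\qquad s_\rho:=\sigma_l-\sigma_k,\qquad K_\rho=K_{klj}:=\lambda(\tau_l)^\top g^l_{z_j}[\tau_l]v_k.
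$$

**Theorem 3** *In Problem (P), let $r\ge2$. At every admissible $\theta$,*
$$
J(\theta+h)=J(\theta)+\nabla J(\theta)\cdot h+\tfrac12Q_\theta(h)+o(|h|^2),
$$
*where*
$$
Q_\theta(h):=Q_\theta^0(h)-\sum_{\rho:\ \ell_\rho(\theta)=0}K_\rho\,(s_\rho)_+^2. \tag{20}
$$

*Proof* A superscript $h$ refers to $\theta+h$. Define
$$
\beta_k(t):=(t-\tau_k-\sigma_k)_+-(t-\tau_k)_++\sigma_k\chi(t>\tau_k).
$$
This function is $O(|h|)$ and is supported between $\tau_k$ and $\tau_k+\sigma_k$. Take $y$ left-continuous. Then $e=x^h-x-y-\sum_{k=1}^{p-1}v_k\beta_k$ is continuous, and its history is $O(|h|^2)$.

By Lemma 1, $x^h-x=O(|h|)$. Between $\tau_k$ and $\tau_k+\sigma_k$, the change of mode contributes $v_k\dot\beta_k+O(|h|)$ to $\dot x^h$, where the derivative is taken almost everywhere. Taylor's formula therefore shows that $\dot e-\sum_jA_je(\cdot-\alpha_j)$ is $O(|h|^2)$ in $L^1$. By Gronwall's inequality,
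$$
x^h=x+y+\sum_{k=1}^{p-1}v_k\beta_k+O(|h|^2) \tag{21}
$$
uniformly. In particular, for fixed $t<T$ and $u=O(|h|)$,
$$
x^h(t+u)=x(t)+y(t^-)+u\dot x(t^-)+\sum_{l:\ \tau_l=t}v_l(u-\sigma_l)_++O(|h|^2). \tag{22}
$$

Apply (3) to $x^h-x$. This gives
$$
\begin{aligned}
\lambda(T)^\top(x^h-x)(T)={}&\Pi(x^h-x)-\sum_{k=1}^{p-1}I_k\\
&+\int_0^T\lambda^\top\big\{f^{i(t)}(t,w^h)-f^{i(t)}[t]-f_z^{i(t)}[t](z^h-z)\big\}dt,
\end{aligned}
$$
where
$$
I_k=\int_0^{\sigma_k}\lambda(\tau_k+u)^\top g^k\big(\tau_k+u,w^h(\tau_k+u)\big)\,du.
$$
By (21), Taylor expansion of $\Phi$, $\phi$ and $f^{i(t)}$ gives terms linear in $h$, one half of the first line of $Q_\theta^0$, and an error $o(|h|^2)$.

It remains to expand $I_k$. Define $K_{kk0}$ by the same formula as $K_{klj}$, and allow $j=0$ in the sums below. Equation (2) gives
$$
\big(\dot\lambda(\tau_k^+)-\dot\lambda(\tau_k^-)\big)^\top v_k=-\sum_{l,j:\ \tau_l=\tau_k+\alpha_j}K_{klj}.
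$$
Since $\dot\lambda$ is piecewise Lipschitz, (22) shows that the integrand of $I_k$ equals
$$
\begin{aligned}
&\lambda(\tau_k)^\top v_k+\lambda(\tau_k)^\top g_w^k[\tau_k]\eta(\tau_k^-)+\mu_ku\\
&\quad-\sum_{l,j:\ \tau_l=\tau_k+\alpha_j}K_{klj}(-u)_++\sum_{l,j:\ \tau_l=\tau_k-\alpha_j}K_{lkj}(u-\sigma_l)_++O(|h|^2).
\end{aligned}
$$
In $-\sum_kI_k$, the first line gives a linear term and one half of the second line of $Q_\theta^0$.

Now fix a triple with $\tau_l-\tau_k=\alpha_j$. Its contribution to $-I_k$ is $-\frac12K_{klj}(-\sigma_k)_+^2$. Its contribution to $-I_l$ is
$$
-\tfrac12K_{klj}\big((\sigma_l-\sigma_k)_+^2-(-\sigma_k)_+^2\big).
$$
The first expression vanishes for $k=0$ and the second for $l=p$, so the endpoints need no separate treatment. Their sum is $-\frac12K_{klj}(\sigma_l-\sigma_k)_+^2$, which is zero when $j=0$. This proves (20). ∎

With this expansion, the usual compactness argument gives optimality conditions without a gap.

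**Theorem 4** *In Problem (P), let $r\ge2$ and $\theta^*\in\Omega$. Let $\mathcal T$ be the tangent cone of $\Omega$ at $\theta^*$, and let $\mathcal K=\{h\in\mathcal T:\nabla J(\theta^*)\cdot h=0\}$.*

*(i) If $\theta^*$ is a local minimizer, then $\nabla J(\theta^*)\cdot h\ge0$ on $\mathcal T$ and $Q_{\theta^*}\ge0$ on $\mathcal K$.*

*(ii) There is a $\gamma>0$ such that*
$$
J(\theta)\ge J(\theta^*)+\gamma|\theta-\theta^*|^2\quad\text{for all }\theta\in\Omega\text{ near }\theta^* \tag{23}
$$
*if and only if $\nabla J(\theta^*)\cdot h\ge0$ on $\mathcal T$ and $Q_{\theta^*}>0$ on $\mathcal K\setminus\{0\}$.*

*Proof* Since $\Omega$ is a polyhedron, $\theta^*+th\in\Omega$ for $h\in\mathcal T$ and small $t>0$. Theorem 3 therefore gives (i) and the necessity in (ii).

Suppose that the conditions in (ii) hold but (23) fails. Then there are feasible points $\theta^*+t_\nu h^\nu$, with $t_\nu\downarrow0$, $|h^\nu|=1$ and $h^\nu\to h\in\mathcal T$, at which $J-J(\theta^*)\le o(t_\nu^2)$. Division by $t_\nu$ shows that $h\in\mathcal K$. Since $\nabla J(\theta^*)\cdot h^\nu\ge0$, division by $t_\nu^2$ gives $Q_{\theta^*}(h)\le0$. This is a contradiction. ∎

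A Newton step may cross a hyperplane $\{\ell_\rho=0\}$. To account for this, put
$$
\psi(\ell,s):=(\ell+s)_+^2-\ell_+^2-2\ell_+s-\chi(\ell>0)s^2,
$$
which vanishes when $\ell$ and $\ell+s$ have the same strict sign. Define the piecewise quadratic model
$$
M_\theta(h):=\nabla J(\theta)\cdot h+\tfrac12Q_\theta^0(h)-\tfrac12\sum_\rho K_\rho(\theta)\,\psi(\ell_\rho(\theta),s_\rho).
$$
For a fixed radius $\Delta>0$, one iteration from $\theta\in\Omega$ is as follows.

Step 1. Compute the state from (1), the costate from (2), and the gradient as in [1].

Step 2. Solve (19) for the $N$ coordinate directions, and form $M_\theta$.

Step 3. Find a global minimizer $h$ of $M_\theta$ subject to $\theta+h\in\Omega$ and $|h|\le\Delta$. Set $\theta^+=\theta+h$.

Fast local convergence under second-order sufficiency is classical for smooth problems [14]. Newton methods for piecewise smooth equations with nonsingular pieces go back to [15]. The next result requires neither a Hessian at the solution nor nonsingular Hessians of the pieces.

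**Theorem 5** *In Problem (P), let $r\ge3$ and suppose that (23) holds at $\theta^*\in\Omega$. There are $\Delta_0,L_0>0$ such that, if $0<\Delta\le\Delta_0$, $\theta\in\Omega$ and $|\theta-\theta^*|\le\Delta$, then*
$$
|\theta^+-\theta^*|\le L_0|\theta-\theta^*|^2.
$$
*The iteration therefore converges quadratically from all sufficiently close feasible starting points.*

*Proof* Near $\theta^*$, only triples with $\ell_\rho(\theta^*)=0$ contribute to the model. All sums below are restricted to these triples. Put $\epsilon=|\theta-\theta^*|$.

By Lemma 1, the matrices $A_j$ are Lipschitz in $\theta$ in the $L^1$ norm. Gronwall's inequality applied to (2) shows that $\lambda$ is Lipschitz in $(t,\theta)$ for $t\in[0,T]$. Hence $K_\rho(\theta)=K_\rho^*+O(\epsilon)$.

Define
$$
\tilde J:=J+\tfrac12\sum_\rho K_\rho^*(\ell_\rho)_+^2.
$$
This function is $C^1$ and agrees with a $C^3$ function on each closed chamber. By Theorem 3, all its pieces have the same Hessian $H$ at $\theta^*$, namely the matrix of $Q^0_{\theta^*}$. Their Hessians at $\theta$ are thus $H+O(\epsilon)$.

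A short ray from $\theta$ lies in one closed chamber. Applying Theorem 3 along such rays, we obtain
$$
Q_\theta^0(h)+\sum_\rho K_\rho^*\chi(\ell_\rho(\theta)>0)s_\rho^2=h^\top Hh+O(\epsilon|h|^2). \tag{24}
$$
Indeed, the triples with $\ell_\rho(\theta)=0$ leave only the terms $(K_\rho^*-K_\rho(\theta))(s_\rho)_+^2$. The left side of (24) is a quadratic form, so its matrix is $H+O(\epsilon)$.

Let $\xi=\theta+h$. We have $\frac12\partial_s\psi(\ell,s)=(\ell+s)_+-\ell_+-\chi(\ell>0)s$, which is $O(|s|)$. Consequently, (24) gives
$$
\nabla M_\theta(h)=\nabla\tilde J(\theta)+Hh-\sum_\rho K_\rho^*\big(\ell_\rho(\xi)\big)_+\nabla\ell_\rho+O(\epsilon|h|).
$$
Integrating the Hessians of the pieces of $\tilde J$ from $\theta$ to $\xi$, we conclude that
$$
|\nabla J(\xi)-\nabla M_\theta(\xi-\theta)|\le C\big(\epsilon+|\xi-\theta^*|\big)^2 \tag{25}
$$
for $\theta$ and $\xi$ in a fixed neighbourhood of $\theta^*$.

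Put $\epsilon'=|\theta^+-\theta^*|\le2\Delta$. The step $\theta^*-\theta$ is feasible in Step 3, so $M_\theta(\theta^+-\theta)\le M_\theta(\theta^*-\theta)$. Integrate (25) from $\theta^*$ to $\theta^+$ and use (23):
$$
\gamma\epsilon'^2\le J(\theta^+)-J(\theta^*)\le C(\epsilon+\epsilon')^2\epsilon'.
$$
Thus $\gamma\epsilon'\le2C\epsilon^2+4C\Delta\epsilon'$. Taking $\Delta_0\le\gamma/(8C)$ sufficiently small gives the result with $L_0=4C/\gamma$. ∎

## 5 Examples

The first two examples can be solved exactly and provide checks on the coefficients.

### 5.1 Example 1

Take two modes, $T=2$, one delay $\alpha_1=1$, and zero history. In mode $i$, let
$$
\dot x_1(t)=i-1,\qquad\dot x_2(t)=x_1(t-1).
$$
For $\Phi=\frac12(x_1-1)^2-2x_2$, direct integration gives
$$
J(\tau_1)=\tfrac12(1-\tau_1)^2-(1-\tau_1)_+^2.
$$
The point $\tau_1=1$ is stationary and has $d=1$. There $Q^0(\sigma)=\sigma^2$, $K_{011}=0$ and $K_{121}=2$. Formula (20) gives $Q(\sigma)=\sigma^2-2(-\sigma)_+^2$, in agreement with the exact cost. The second derivative from the right is positive, yet the point is not a local minimizer. The resonance term is therefore needed in Theorem 4.

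### 5.2 Example 2

Take three modes, $T=6$, zero history and $J=x(6)$, with
$$
\dot x(t)=i-1+x(t-5)x(t-3)\quad\text{in mode }i.
$$
At $(\tau_1,\tau_2)=(\frac12,\frac52)$, the only resonance is $\{\tau_1+5,\tau_2+3\}$. It has order two, and (5) gives $\kappa=1$. Near this schedule, direct integration yields
$$
J=12-\tau_1-\tau_2+\int_0^6(t-5-\tau_1)_+\big((t-3-\tau_1)_++(t-3-\tau_2)_+\big)dt.
$$
This is a polynomial plus $\frac16(\tau_2-\tau_1-2)_+^3$, as Theorem 1 predicts. The cost is $C^{2,1}$ but has no third derivative at this schedule. The singularity comes from the difference of the delays: the two switches are closer together than either delay.

### 5.3 Example 3

The first example in [1] has smooth data, $T=1$ and one delay $0.1$. Its starting schedule $(0.2,0.9)$ satisfies $T-\tau_2=0.1$, so $d=1$. Theorem 3 supplies the second-order expansion there. At the reported solution $(0.01,0.4739)$ there is no resonance, and Theorem 2 shows that the cost is $C^\infty$ nearby.

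## 6 Conclusions

For switched systems with positive constant delays, distinct switching times and continuous states, the guaranteed smoothness of the cost is determined by the smoothness of the data and the least order of a resonance. We showed that this bound is attained at every resonant schedule and computed the leading singular term. For fixed delays, a fixed horizon and polyhedral constraints, the second-order expansion gives no-gap optimality conditions and, for $C^3$ data with quadratic growth, a quadratically convergent method. That convergence result is local and assumes that the piecewise quadratic subproblems are solved exactly. State jumps and time-varying or state-dependent delays are not covered.
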